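# A rescaling proof of local convergence for decomposed Newton directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conejo, Nogales and Prieto decompose structured optimization problems by replacing the KKT matrix with a nonsingular separable approximation and correcting the resulting direction by GMRES. Their main theorem concerns a smooth problem near a KKT point with independent constraint gradients and second-order sufficiency. If the relative residual tolerances are at most $\bar t<1$, the method converges locally with linear rate at most $\bar t$. We prove this by dividing the stopping test by a scalar and passing to the limit, with no bound on the step or on an inverse matrix. The rate holds for quotients of KKT residuals, for quotients of errors in a weighted norm, and in the root sense in every norm. The same argument proves their spectral radius criterion for the uncorrected direction.

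## 1. Introduction

Many large optimization problems would split into independent parts if a few constraints or variables were removed. Conejo, Nogales and Prieto [4] exploit this inside Newton's method, by solving a separable approximation to the KKT system. They give two local convergence results. Their Theorem 1 covers the uncorrected direction under a spectral radius condition. Their main result, Theorem 2, removes that condition by applying GMRES [13] until a relative residual test is met.

Both results have classical antecedents. The first is a form of Ostrowski's attraction theorem, see [11]. The second is an instance of the theorem of Dembo, Eisenstat and Steihaug [5] on inexact Newton methods, which is the closest earlier work. Textbook treatments appear in [9, 10], and the relation between perturbed matrices and inexact solves is studied in [2]. Later analyses provide explicit convergence radii [8] or account for rounding errors [1], under restrictions involving condition numbers.

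The proofs of the second result that we know proceed by perturbation estimates. They control the inverse Jacobian near the solution, and then bound either the step or the terms in an expansion of the new error. Our aim is to dispense with these estimates. For an affine system, the stopping test is itself the desired contraction inequality. For a nonlinear system, steps that failed to contract arbitrarily close to the solution could be rescaled, and their limit would violate that inequality.

Two ingredients are borrowed. The weighted norm is the one in [5]. The normalization argument is familiar in variational analysis, and our Lemma 1 is a variant of the graphical derivative criterion for isolated calmness that goes back to Rockafellar, see [3, 7]. Related regularity properties are used to study Newton methods in [3, 6]. Our contribution is to apply the normalization directly to the stopping test, which we have not seen done for this theorem. The proofs below use only elementary calculus and linear algebra.

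Section 2 treats a quadratic problem as motivation, and Section 3 proves both theorems, numbered as in [4]. Section 4 considers preconditioned tests. Section 5 shows that the rates are sharp and compares the argument with earlier ones. Section 6 concludes.

## 2. A quadratic model problem

Suppose that the objective is quadratic and the constraints are linear equations. The KKT residual is then $g(y)=K^*(y-y^*)$, where $y^*$ is a primal-dual solution. Assume that $K^*$ is nonsingular, and consider a direction $\Delta$ that passes the test

$$\|g(y)+K^*\Delta\|\le \bar t\,\|g(y)\|.$$

In terms of the old error $a=y-y^*$ and the new error $b=a+\Delta$, the test reads

$$\|K^*b\|\le \bar t\,\|K^*a\|. \tag{1}$$

Thus the error contracts by the factor $\bar t$ in the norm $\|v\|_*=\|K^*v\|$. We will reduce the general case to (1).

## 3. Proposed argument

As in [4], inequalities are handled by slacks and barrier terms, with a fixed barrier parameter. The problem is

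$$\text{minimize } f(x_1,\dots,x_N)\quad\text{subject to}\quad h(x_1,\dots,x_N)=0,\quad c_i(x_i)=0,\quad i=1,\dots,N. \tag{2}$$

Let $G$ collect all the constraints, let $J$ be its Jacobian, and put $L=f+u^TG$. For $y=(x,u)\in\mathbb R^d$ define

$$g(y)=\begin{pmatrix}\nabla_xL\\ G\end{pmatrix},\qquad K(y)=g'(y)=\begin{pmatrix}\nabla^2_{xx}L&J^T\\ J&0\end{pmatrix}.$$

Our multipliers $u$ have the opposite sign to those in [4], which does not affect the method.

Fix a KKT point $y^*$, so that $g(y^*)=0$, and let $K^*=K(y^*)$. The method sets $y_{k+1}=y_k+\Delta_k$, where $\Delta_k$ is computed with the help of a separable approximation $\bar K_k$ to $K_k=K(y_k)$. We write $g_k=g(y_k)$ and $e_k=y_k-y^*$, and $\|\cdot\|$ is the Euclidean norm. In statements about rates, $0/0$ is read as $0$.

The hypotheses are those of [4].

- **A.1** The second derivatives of $f$ and $G$ exist and are Lipschitz continuous near $x^*$.
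- **A.2** The rows of $J(x^*)$ are linearly independent.
- **A.3** We have $v^T\nabla^2_{xx}L(y^*)v>0$ for all $v\ne0$ with $J(x^*)v=0$.
- **C.1** Each $\bar K_k$ is nonsingular, and $\bar K_k$ tends to a nonsingular matrix $\bar K^*$ as $y_k\to y^*$. That is, $\|\bar K_k-\bar K^*\|$ is below any given positive bound whenever $y_k$ is close enough to $y^*$.

From A.1 we use only the continuity of the second derivatives.

Let $S$ be a set of steps $(y,\Delta)$. We call $(a,b)$ a *limit pair* of $S$ if there are steps $(y^j,\Delta^j)\in S$ and numbers $s_j>0$ such that

$$y^j\to y^*,\qquad \frac{y^j-y^*}{s_j}\to a,\qquad \frac{y^j+\Delta^j-y^*}{s_j}\to b.$$

The steps need not belong to a single run, and neither $s_j$ nor $\Delta^j$ is required to tend to zero. Since $g(y)=K^*(y-y^*)+o(\|y-y^*\|)$ and $K$ is continuous, every such sequence satisfies

$$\frac{g(y^j)}{s_j}\to K^*a,\qquad K(y^j)\to K^*,\qquad \frac{\Delta^j}{s_j}\to b-a. \tag{3}$$

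**Lemma 1.** *Let $|\cdot|$ be a norm on $\mathbb R^d$ and let $0\le t<1$. Suppose that $|b|\le t|a|$ for every limit pair of $S$. Then for each $q\in(t,1)$ there is $r>0$ such that*

$$|y+\Delta-y^*|\le q\,|y-y^*|\quad\text{whenever }(y,\Delta)\in S\text{ and }|y-y^*|\le r. \tag{4}$$

*Consequently, a sequence with steps in $S$ converges to $y^*$ if $|e_0|\le r$. Every sequence with steps in $S$ that converges to $y^*$ satisfies*

$$\limsup_k\frac{|e_{k+1}|}{|e_k|}\le t,\qquad \limsup_k\|e_k\|^{1/k}\le t. \tag{5}$$

*Proof.* If no $r$ works, there are steps in $S$ with $y^j\to y^*$ and

$$s_j:=|y^j+\Delta^j-y^*|>q\,|y^j-y^*|.$$

After division by $s_j$, the new errors have norm $1$ and the old errors have norm less than $1/q$. A subsequence therefore gives a limit pair with $|b|=1$ and $|a|\le1/q$. Then $1\le t/q<1$, a contradiction.

Convergence follows by iterating (4). Applying (4) to the tail of a convergent sequence, with $q$ arbitrarily close to $t$, gives (5). The root bound does not depend on the norm, since all norms on $\mathbb R^d$ are equivalent. ∎

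It remains to identify the limit pairs of each method.

### 3.1. An uncorrected inner iteration

The first method takes its direction directly from the separable system

$$\bar K_k\Delta_k=-g_k. \tag{6}$$

Let $B=I-(\bar K^*)^{-1}K^*$, and let $\rho^*$ be the spectral radius of $B$.

**Theorem 1.** *Assume A.1, C.1 and $\rho^*<1$. If $y_0$ is close enough to $y^*$, the iterates defined by (6) converge to $y^*$, and*

$$\limsup_k\|e_k\|^{1/k}\le\rho^*.$$

*Moreover, for each $t\in(\rho^*,1)$ there is a norm in which $\limsup_k|e_{k+1}|/|e_k|\le t$.*

*Proof.* Let $S$ consist of the steps that the method can take. Divide (6) by $s_j$ and use (3) and C.1. Every limit pair satisfies $\bar K^*(b-a)=-K^*a$, that is, $b=Ba$.

For $t\in(\rho^*,1)$ the powers of $B/t$ tend to zero, so the standard construction [12]

$$|v|=\sup_{i\ge0}t^{-i}\|B^iv\|$$

defines a norm with $|Bv|\le t|v|$. Lemma 1 gives local convergence and (5) for every such $t$. Let $t\downarrow\rho^*$ in the root bound. ∎

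### 3.2. An inner iteration with a residual test

The second method starts from $\tilde\Delta_0=-\bar K_k^{-1}g_k$ and applies GMRES, preconditioned by $\bar K_k$, to the system $K_k\Delta=-g_k$. It takes as $\Delta_k$ the first iterate satisfying

$$\|g_k+K_k\Delta_k\|\le t_k\|g_k\|. \tag{7}$$

GMRES is understood in exact arithmetic and without restarts. By definition, its $i$th iterate minimizes the norm of the residual, or of the preconditioned residual, over

$$\tilde\Delta_0+\operatorname{span}\{p,Mp,\dots,M^{i-1}p\},\qquad M=\bar K_k^{-1}K_k,\quad p=-\bar K_k^{-1}(g_k+K_k\tilde\Delta_0). \tag{8}$$

We first recall, with their usual proofs, the two standard facts that make the method well defined.

**Lemma 2.** *Under A.1–A.3, the matrix $K(y)$ is nonsingular at and near $y^*$. If $K_k$ and $\bar K_k$ are nonsingular and $t_k\ge0$, then (7) is met within $d$ GMRES iterations.*

*Proof.* Suppose that $K^*(v,w)=0$. Then $Jv=0$, so $v^T\nabla^2_{xx}L\,v=-v^TJ^Tw=0$. Hence $v=0$ by A.3, and then $w=0$ by A.2. By continuity, $\det K(y)\ne0$ near $y^*$.

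The exact solution of $K_k\Delta=-g_k$ is $\tilde\Delta_0+M^{-1}p$. By the Cayley–Hamilton theorem it belongs to (8) for $i=d$, so the residual vanishes by that iteration. ∎

We can now prove the main theorem. It needs only the nonsingularity of each $\bar K_k$ from C.1.

**Theorem 2.** *Assume A.1–A.3, let every $\bar K_k$ be nonsingular, and let $0\le t_k\le\bar t<1$. For each $q\in(\bar t,1)$ there is $r>0$ such that, if $\|e_0\|_*\le r$, all inner iterations terminate and*

$$\|e_{k+1}\|_*\le q\,\|e_k\|_*\quad\text{for all }k.$$

*In particular $y_k\to y^*$. The rate is at most $\bar t$, in the sense that*

$$\limsup_k\frac{\|g_{k+1}\|}{\|g_k\|}=\limsup_k\frac{\|e_{k+1}\|_*}{\|e_k\|_*}\le\bar t,\qquad \limsup_k\|e_k\|^{1/k}\le\bar t. \tag{9}$$

*Proof.* Let $S$ be the set of all steps with $\|g(y)+K(y)\Delta\|\le\bar t\,\|g(y)\|$. Divide this inequality by $s_j$ and use (3). Every limit pair satisfies

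$$\|K^*a+K^*(b-a)\|\le\bar t\,\|K^*a\|,$$

which is (1). Thus Lemma 1 applies with the norm $\|\cdot\|_*$ and $t=\bar t$.

Decrease $r$ so that $K$ is defined and nonsingular on the ball $\|y-y^*\|_*\le r$. At each point of this ball the inner iteration returns a step in $S$ by Lemma 2, and the next point is in the ball by (4). Lemma 1 now gives all the claims about $e_k$. The equality in (9) holds because $g_k=K^*e_k+o(\|e_k\|)$ implies $\|g_k\|=(1+o(1))\|e_k\|_*$. ∎

### 3.3. The case of complicating variables

The block structure of (2) played no part in the proofs. For a problem with complicating variables $x_0$, let $G$ collect the constraints $h_i(x_0,x_i)=0$ and $c_0(x_0)=0$. Both theorems then hold under the same hypotheses.

## 4. Preconditioned tests

Two variants in [4] measure the residual after multiplying it by a matrix:

$$\|W_k(g_k+K_k\Delta_k)\|\le t_k\|W_kg_k\|. \tag{10}$$

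Assume A.1–A.3 and $0\le t_k\le\bar t<1$. Suppose that $W_k\to W^*$ as $y_k\to y^*$, in the sense of C.1, where $W^*$ has full column rank. Dividing (10) by $s_j$ shows that every limit pair satisfies

$$\|W^*K^*b\|\le\bar t\,\|W^*K^*a\|.$$

By Lemma 1, every sequence that satisfies (10) and starts close enough to $y^*$ converges to $y^*$. Its rate is at most $\bar t$ in the norm $\|W^*K^*v\|$.

1. The implementation in [4] uses $W_k=\bar K_k^{-1}$. Condition C.1 gives the required limit, and Lemma 2 again gives termination of the inner iteration. Our conclusion requires $t_0<1$, whereas that implementation also allows $t_0=1$.

2. Replicating constraints produces the system $EK_kE^T\Delta'=-Eg_k$, where the injective matrix $E$ repeats some coordinates. The step in the original variables is $\Delta_k=E^T\Delta'$, and the residual test becomes (10) with $W_k=E$. Here the conclusion is conditional on finding steps that pass the test. We do not claim that GMRES always terminates on this singular system.

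## 5. Examples and comparison

### 5.1. The meaning and sharpness of the rates

The theorem statements in [4] do not specify how the rate is measured. The proof of Theorem 2 given there bounds the residual quotient, which is the first quantity in (9). Two examples show the limits of what can be asserted. In both, $f(x)=\frac12x^TKx$ on $\mathbb R^2$, there are no constraints, and $\bar K$ is the diagonal of $K$.

First take

$$K=\begin{pmatrix}1&t\\ t&1\end{pmatrix},\qquad t_k=\bar t=t\in(0,1).$$

The matrix $B=I-K$ is $t$ times an orthogonal matrix. The uncorrected direction passes (7) with equality, and the norms of the error and the residual are multiplied by exactly $t=\rho^*$ at every step. Hence the rates in both theorems are attained.

Next take

$$K=\begin{pmatrix}1&2\\ 2&16\end{pmatrix},\qquad t_k=0.95,\qquad e_0=(0,\alpha),\quad\alpha\ne0.$$

Here $\rho^*=1/2$, and (6) gives $e_1=(-2\alpha,0)$ and $e_2=e_0/4$. The squared residual quotients alternate between $1/13$ and $13/16$. Both are less than $0.95^2$, so the two methods coincide. Yet the Euclidean error doubles at every second step, however small $\alpha$ is.

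Both theorems would therefore be false if read as bounds on $\|e_{k+1}\|/\|e_k\|$ in the Euclidean norm. This is why the errors above are measured in an adapted norm or in the root sense.

### 5.2. Earlier proofs

The proof in [4] bounds the largest and smallest singular values of $K_k$ near $y^*$. It derives three inequalities relating the step, the residual and the error, and then expands $g_{k+1}$ about $y_k$. It leaves implicit the further argument that the iterates remain in the region where these bounds hold. The derivation in [10] also follows the residuals.

The classical proof [5] follows the weighted error. In our notation, with $z_k=g_k+K_k\Delta_k$, it rests on the identity

$$K^*e_{k+1}=\big[I+K^*\big(K_k^{-1}-(K^*)^{-1}\big)\big]\big[z_k+(K_k-K^*)e_k-(g_k-K^*e_k)\big].$$

The change in the Jacobian, the change in its inverse and the relative Taylor remainder are each bounded by a number $\gamma$. After a further estimate for $\|g_k\|$, one needs

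$$(1+\kappa\gamma)\big[\bar t(1+\kappa\gamma)+2\kappa\gamma\big]\le q,\qquad \kappa=\max\{\|K^*\|,\|(K^*)^{-1}\|\}.$$

Any of these routes to Theorem 2 also needs the facts in Lemma 2 and the passage from a one-step contraction to convergence. The difference lies in how the contraction is obtained. In Section 3, the identity, the estimates and the choice of $\gamma$ are replaced by one convergent subsequence and one limit in the stopping test. No preliminary bound on the step is needed, because we normalize by the *new* error, and for a step that fails to contract this also controls the old error.

## 6. Conclusions

Under A.1–A.3, and with tolerances bounded away from one, the residual test becomes the contraction inequality (1) after rescaling at the solution. This proves the main theorem of [4] for any nonsingular preconditioners. Under their respective hypotheses, the uncorrected method and the preconditioned tests follow from the same lemma. The argument relies on finite dimension and gives no explicit convergence radius. The theorems of [4] share both limitations.
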